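# Minimax Rates for Dynamic Robust Matrix Completion with Persistent and Transient Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately a drifting low-rank matrix can be recovered from a few noisy and corrupted entries per time step. Existing guarantees average the past over one time scale, and the fraction of corrupted entries appears in them as an error floor. We let the time scale depend on the size of the error to be corrected. The resulting bound has no logarithmic factors and needs neither incoherence nor a minimum number of observations. A lower bound shows that it is optimal up to a constant in the main parameter regimes. The floor disappears for transient corruptions: any fraction below one half of every frame may be overwritten at random locations, at a cost that vanishes with the measurement noise. This estimator takes exponential time. We also give a convex program that attains the optimal rate for a wide range of parameters.

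**Keywords:** robust matrix completion; temporal correlation; minimax rate; robust testing; convex optimization

## 1 Introduction

Robust matrix completion recovers a low-rank matrix from entries that are partly missing and partly wrong. The static problem is well understood. Ref. [3] obtains minimax rates up to logarithms for bounded corruptions, Ref. [4] allows unbounded ones, and Ref. [5] combines robust losses with the nuclear norm. Ref. [6] removes the logarithms when there is no corruption.

When the matrix changes over time, past observations are useful but biased. Xu and Davenport [2] let one factor of a rank-$r$ matrix follow a Gaussian random walk, observe $m_0$ entries in each of $d$ frames, and fit the last frame by weighted least squares. Ref. [7] analyzes kernel weights for smooth paths.

The closest work to ours is by Wang, Gao and Wang [1], who add $s$ corruptions to each frame of the model in [2]. They assume incoherence, dimensions of order $n$, entries and corruptions bounded by $\alpha$, and $m_0d\gtrsim n\log^2n\log d$. Their Theorem 1 bounds the mean squared error of a global nonconvex minimizer by $O(n\log n/m_0)$ when $r=O(1)$ and $s=O(n)$. For every $d$, the bound contains the terms $\alpha^2n/m_0$, $\alpha^2\sqrt{\log n/m_0}$ and $s/n^2$.

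Corruptions that move over time have been studied in other models. Robust subspace tracking limits how often each coordinate is corrupted, but requires most entries to be observed [8]. Robust Kalman filtering tolerates any corruption rate below one half at random times, but requires the system matrices to be known [9]. Our corruption model draws on both.

This paper improves Theorem 1 of [1] in three ways. First, we obtain a bound without logarithms, together with a matching lower bound. At low noise it is polynomially smaller in $d$ than even a logarithm-free bound for a single averaging window. Second, we show that only persistent corruptions cause the floor $s/n^2$, and we find the cost of transient corruptions and of bursts. Third, we give a convex program, so that part of the guarantee applies to a computable estimator.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, Section 4 presents the convex program, and Section 5 discusses what remains open. All proofs are in the appendices.

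## 2 Model and Proposed Method

Let $L^1,\dots,L^d\in\mathbb R^{n_1\times n_2}$, where $n_1,n_2\ge2$, and let $1\le r\le\min(n_1,n_2)$. The target is $L=L^d$. In each frame, $m_0\le n_1n_2$ entries are drawn independently and uniformly with replacement. Put
$$n=n_1+n_2,\qquad N=n_1n_2,\qquad p=m_0/N,\qquad \rho=rn/m_0 .$$

We index entries by $e$ and frames by their age $a=d-t$. Let $\chi_{e,a}$ indicate that $e$ is drawn at age $a$, and let $D_a=L^{d-a}-L$. An uncorrupted observation equals
$$Y_{e,a}=L_e+D_{e,a}+Z_{e,a},$$
where the $Z_{e,a}$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. The path, the sampling and the noise are independent. A corrupted observation is arbitrary and may depend on all three.

**Definition 1** The corruptions have *type* $(s,\gamma,w)$ if the following holds given the path. The pairs $(e,a)$ are corrupted independently of each other, of the sampling and of the noise, with probabilities $q_{e,a}\le q'_{e,a}+q''_{e,a}$, where $q',q''\ge0$ and
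$$\sum_e q'_{e,a}\le s\ \text{ for all }a,\qquad \sum_{a<k}q''_{e,a}\le\gamma k+w\ \text{ for all }e\text{ and }k\le d.$$

Probabilities 0 and 1 are allowed, so the model of [1] has type $(s,0,0)$. The part $q'$ may be persistent. The part $q''$ is transient: it may affect every entry at rate $\gamma$, with an additional burst of $w$ frames.

We estimate $L$ within
$$\mathbb C(r,\alpha)=\{A:\operatorname{rank}A\le r,\ \|A\|_\infty\le\alpha\}.$$
Fix integers $1\le h\le H\le d$, a short and a long window, and put
$$G=\alpha^2/H+\sigma^2/h .$$

An old frame cannot decide between two nearby values of an entry, because the entry has drifted since. It can still decide between two distant values. To compare $A,B\in\mathbb C(r,\alpha)$, we therefore give each entry its own window:
$$x_e=|A_e-B_e|,\qquad H_e=\max\Big\{h,\Big\lceil\frac{Hx_e^2}{4\alpha^2}\Big\rceil\Big\},\qquad u_e=\frac{x_e(x_e+\sigma)}{p_0H_e}.$$
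Here $p_0=\mathbb E\chi_{e,a}\ge p/2$, and $H_e\le H$. Each observation in the window votes for the nearer candidate:
$$T(A,B)=\sum_e\sum_{a<H_e}u_e\chi_{e,a}\operatorname{sgn}\Big[(A_e-B_e)\Big(Y_{e,a}-\frac{A_e+B_e}2\Big)\Big].\tag{1}$$

Let $\mathcal M$ be a maximal $\varepsilon$-separated subset of $\mathbb C(r,\alpha)$ in Frobenius norm, with $\varepsilon^2=NG\rho$. The estimator is
$$\hat L\in\arg\min_{A\in\mathcal M}\ \max\{\|A-B\|_F:B\in\mathcal M,\ T(A,B)\le0\}.\tag{2}$$
Building an estimator from pairwise tests in this way is due to Le Cam and Birgé [10, 11]. The new ingredient is the test (1).

## 3 Results: Theoretical

### 3.1 Assumptions

- (a) $L$ has rank at most $r$, and $\|L^t\|_\infty\le\alpha$ for all $t$.
- (b) For $a<H$, we have $\|D_a\|_F^2\le N\nu^2a$. If $H>h$, we also have $\|D_a\|_\infty\le\frac\alpha4\sqrt{a/H}$.
- (c) The corruptions have type $(s,\gamma,w)$, and $\bar\gamma:=\gamma+w/h\le(1-\zeta)/2$ for some $\zeta\in(0,1]$.

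Both factors may drift, and the earlier frames need not have low rank.

### 3.2 Theoretical Recovery Guarantee

**Theorem 1** *For every path satisfying (a)–(c), with probability at least $1-e^{-rn}$,*
$$\frac{\|\hat L-L\|_F^2}N\le C_\zeta\Big[\Big(\frac{\alpha^2}H+\frac{\sigma^2}h\Big)\rho+\nu^2(h-1)+\frac{\alpha(\alpha+\sigma)s}N+\sigma^2\bar\gamma^2\Big].$$

We next turn to the *random-walk model* of [1, 2]:
$$L^t=U(V^t)^T,\qquad V^t=V^{t-1}+\epsilon^t .$$
The matrix $U$ has $r$ orthonormal columns, $V^1$ is arbitrary, and the entries of the $\epsilon^t$ are i.i.d. centered Gaussians of variance at most $\sigma_2^2$. A Gaussian walk is unbounded, so we treat the boundedness assumption of [1] as the event
$$\mathcal E=\{\max_t\|L^t\|_\infty\le\alpha\}.$$

Put $\nu=\sigma_2\sqrt{r/n_1}$. Let $\mathcal R$ be the smaller of $\alpha^2$ and
$$\frac{(\alpha^2+\sigma^2)\rho}d+\min\{\sigma^2\rho,\ \sigma\nu\sqrt\rho\}+\frac{\alpha(\alpha+\sigma)s}N+\sigma^2\Big(\gamma+\frac wd\Big)^2+\nu^2w+(\sigma\nu^2w)^{2/3}.\tag{3}$$
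Choose the windows
$$h=\min\Big\{d,\Big\lceil\max\Big(1,\frac{4w}{1-2\gamma},\frac{\sigma\sqrt\rho}\nu,\Big(\frac{\sigma w}\nu\Big)^{2/3}\Big)\Big\rceil\Big\},\qquad H=\max\{h,\lfloor2^{-15}d\rfloor\},\tag{4}$$
with $h=d$ if $\nu=0$.

**Theorem 2** *Consider the random-walk model with corruptions of type $(s,\gamma,w)$, where $0\le\gamma<1/2$ and $s,w$ are nonnegative integers with $w\le(1-2\gamma)d/4$.*

*(i) If $n\le n_2^2$, the estimator (2) with the windows (4) satisfies*
$$\mathbb P\big(\mathcal E\text{ and }\|\hat L-L\|_F^2/N>C_\gamma\mathcal R\big)\le Cn^{-4}\log(2d).$$

*(ii) Suppose that $12\nu^2d\log n\le\alpha^2$ and that at least one of $m_0d\le N$, $\sigma\ge\alpha$ and $s\ge rn$ holds. Then for every estimator $\check L$ there is an instance of the model with*
$$\mathbb P\big(\mathcal E\text{ and }\|\check L-L\|_F^2/N\ge c\,(n_2/n)\,\mathcal R\big)\ge1/64 .$$

Under these conditions $\mathcal R$ is the minimax rate whenever $n_1=O(n_2)$. The condition on $\nu$ is, up to its constant, necessary for a walk of variance $\sigma_2^2$ to stay bounded (Appendix E).

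**Analysis of the additive errors.** For the corruptions of [1], which are fixed matrices $C^t$ bounded by $\alpha$, both parts hold with $\alpha^2$ in place of $\alpha(\alpha+\sigma)$, provided we take $H=h$ when $\sigma>\alpha$. For $n_1\asymp n_2$, the rate below the cap $\alpha^2$ is then
$$\frac{(\alpha^2+\sigma^2)rn}{m_0d}+\min\Big\{\frac{\sigma^2rn}{m_0},\ \frac{\sigma\sigma_2r}{\sqrt{m_0}}\Big\}+\frac{\alpha^2s}{n^2}.\tag{5}$$
The estimate $\hat C=0$ has squared error at most $\alpha^2s$. Hence (5) also bounds the joint error for $(L^d,C^d)$ studied in [1].

**The role of $m_0$ and $d$.** Under the condition on $\nu$, the first two terms of (5) vanish as soon as $m_0d/(rn)\to\infty$, even with one observation per frame. The bound in [1] requires $m_0/n\to\infty$ for every $d$.

**The role of $\gamma$ and $w$.** A persistent corrupted fraction $\gamma$ costs at least order $\alpha^2\gamma$, whereas a transient one costs $\sigma^2\gamma^2$. Recovery is impossible at $\gamma=1/2$ (Appendix F). A burst of $w$ frames costs $\nu^2w$ when it hides the most recent drift. It costs $(\sigma\nu^2w)^{2/3}$ when it is spread over more frames and concealed by the noise.

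**Comparison with a single window.** The bounds in [1, 2, 7] pay for $\alpha^2$ and $\sigma^2$ over the same window. Even with logarithms removed as in [6], a window of length $h$ gives $(\alpha^2+\sigma^2)\rho/h+\nu^2(h-1)$.

Take $\rho\asymp1$, $\sigma=s=w=0$ and $\nu^2\asymp\alpha^2/(d\log n)$. The bound in [1] is at least of order $\alpha^2$, and the best single-window bound is at least of order $\alpha^2/\sqrt{d\log n}$. Theorem 2 gives order $\alpha^2/d$, even if 49% of the observations are corrupted at random.

The drift term stated in [1, 2] omits the covariances between the matrices $D_a$. For equal weights and $d$ a large power of $n$, the bound stated in [2] can fall below the lower bound of Appendix F, case 3, and so cannot hold in that range.

## 4 Algorithm for Dynamic Robust Matrix Completion

Computing (2) takes exponential time. To obtain a convex program, we cut the Huber loss [12] into layers and give the outer layers longer windows.

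Let $K\ge0$ be the largest integer with $2^{-K}\ge\max\{\sqrt{h/H},\min(1,\sigma/\alpha)\}$. For $0\le k\le K$, put
$$\tau=4\sigma+4\alpha2^{-K},\qquad\tau_k=2^k\tau,\qquad h_k=4^kh .$$
These choices give
$$h_K\le H,\qquad \tau^2/h\le CG,\qquad4\alpha\le\tau_K\le8(\alpha+\sigma).\tag{6}$$

Write $[y]_b$ for $y$ clipped to $[-b,b]$, and define
$$\psi_0(y)=[y]_\tau,\qquad\psi_k(y)=[y]_{\tau_k}-[y]_{\tau_k/2}\quad(k\ge1),\qquad\phi_k(y)=\int_0^y\psi_k .$$
Each $\phi_k$ is convex. For $k\ge1$ it ignores residuals below $\tau_k/2$, like Vapnik's insensitive loss [13].

**Algorithm 1** Layered Huber completion

1. In each frame, keep only the first $P$ draws, where $P$ is an independent Poisson$(m_0/2)$ variable, and discard repeats. Keep all distinct draws if $P>m_0$. Let $\chi_{e,a}$ now indicate the retained entries.
2. Set $p_1=1-e^{-p/2}$, $v=\tau^2/(p_1h)$ and $\lambda=C_0\sqrt{(1+\bar\gamma K)nv}$, where $C_0$ is a large absolute constant.
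3. Return a feasible $\tilde L$ whose objective value is within $\lambda^2$ of
$$\min_{\|A\|_\infty\le\alpha}F(A)+\lambda\|A\|_*,\qquad F(A)=\sum_{k=0}^K\frac1{p_1h_k}\sum_{a<h_k}\sum_e\chi_{e,a}\phi_k(A_e-Y_{e,a}).\tag{7}$$

The Lipschitz constant of the objective times the diameter of the box is at most $\lambda^2\operatorname{poly}(n,d)$. Projected subgradient descent therefore performs step 3 in polynomially many iterations.

**Theorem 3** *Assume (a)–(c), $m_0h\ge n\log n$ and $H\le h(n/\log n)^2$. With probability at least $1-2/n-de^{-m_0/6}$,*
$$\frac{\|\tilde L-L\|_F^2}N\le C\Big[(1+\bar\gamma K)G\rho+\nu^2\min(h,H-1)+\frac{\alpha(\alpha+\sigma)s}N+(\alpha+\sigma)^2\bar\gamma^2\Big].$$

In the setting of Theorem 2(i), suppose that $m_0d\ge n\log n$ and raise $h$ in (4) to at least $\lceil n\log n/m_0\rceil$. Appendix E shows that Algorithm 1 then attains the rate $\mathcal R$ in each of the following cases.

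- $\sigma\ge\alpha$, for all the corruption types of Theorem 2, with $H=h$.
- Any noise level, with $\gamma=w=0$ and $d\le(n/\log n)^2$, provided that $m_0\le rn\log n$ or $\nu^2\le\sigma^2\rho$.

## 5 Conclusion and Discussion

Matching the window to the size of the error gives the minimax rate for dynamic robust matrix completion under the conditions of Theorem 2. It also shows that transient corruptions cost far less than persistent ones.

Several questions remain open. At low noise, we do not know whether the term $\sigma^2\gamma^2$ is attainable in polynomial time. The bounds need not match when $n_1\gg n_2$, or when $m_0d>N$ and both the noise and $s$ are small. The lower bound concerns a class without incoherence, so its term $\alpha^2\rho/d$ may be avoidable under stronger assumptions. Finally, the windows depend on the noise, drift and burst parameters, and we have not studied how to choose them from data.

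## Appendix A: Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript shows any further dependence. The norms $\|\cdot\|_2$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, nuclear, Frobenius and entrywise maximum norms. Logarithms are natural.

## Appendix B: Proof of Theorem 1

Fix $A,B\in\mathcal M$. Let $S_{e,a}$ be the sign in (1) if $(e,a)$ is uncorrupted, and $-1$ otherwise. These variables are independent of each other and of the sampling. Whatever the corrupted values are,
$$T(A,B)\ge T^-:=\sum_e\sum_{a<H_e}u_e\chi_{e,a}S_{e,a}.$$

**Lemma 1** *For some $c_\zeta\in(0,1]$,*
$$\mathbb ET^-\ge c_\zeta\|A-B\|_F^2-144\|A-L\|_F^2-\frac{72}h\sum_{a<h}\|D_a\|_F^2-16\alpha(\alpha+\sigma)s-C_\zeta N\sigma^2\bar\gamma^2 .$$

**Lemma 2** *If $\mathbb ET^-\ge\beta\|A-B\|_F^2$ with $0<\beta\le1$, then*
$$\mathbb P(T^-\le0)\le\exp\Big(-\frac{\beta^2rn\|A-B\|_F^2}{128\varepsilon^2}\Big).$$

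Choose $A\in\mathcal M$ with $\|A-L\|_F\le\varepsilon$. Let $R^2$ be $N$ times the bracket in Theorem 1, so that $R\ge\varepsilon$. If the integer $J=J_\zeta$ is large enough, Lemma 1 and (b) give
$$\mathbb ET^-\ge\tfrac12c_\zeta\|A-B\|_F^2\qquad\text{whenever }\|A-B\|_F\ge JR .$$

The differences $B-A$ have rank at most $2r$ and are $\varepsilon$-separated. By Lemma 5, at most $(C(j+1))^{4rn}$ of them have norm below $(j+1)\varepsilon$. Lemma 2 now shows that $T(A,B)>0$ for all $B\in\mathcal M$ with $\|A-B\|_F\ge JR$, except with probability
$$\sum_{j\ge J}(C(j+1))^{4rn}e^{-c_\zeta^2j^2rn/512}\le e^{-rn},$$
after increasing $J$ if necessary.

On this event the criterion in (2) is less than $JR$ at $A$. Since $T(B,A)=-T(A,B)$, it is at least $JR$ at every $B$ with $\|A-B\|_F\ge JR$. Thus $\|\hat L-L\|_F\le JR+\varepsilon$. ∎

## Appendix C: Proof of Lemma 1

Let $\Gamma(y)=\mathbb E\operatorname{sgn}(y+Z)$, where $Z\sim\mathcal N(0,\sigma^2)$. This function is odd and nondecreasing. If $\sigma>0$, it is $\sigma^{-1}$-Lipschitz and concave on $[0,\infty)$.

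Fix an entry with $x=x_e>0$, and put
$$\omega=x(x+\sigma),\qquad \delta=|L_e-A_e|+|D_{e,a}|.$$
An uncorrupted vote has mean at least $\Gamma(x/2-\delta)$.

*Drift.* If $\delta>x/4$, then
$$\omega[\Gamma(x/4)-\Gamma(x/2-\delta)]\le2x^2+x\delta\le36\delta^2 .$$
If $\delta\le x/4$, the left side is at most zero. Hence
$$\omega\,\mathbb ES_{e,a}\ge\omega[(1-q_{e,a})\Gamma(x/4)-q_{e,a}]-36\delta^2\mathbf 1\{\delta>x/4\}.$$

If $H_e>h$, then every $a<H_e$ satisfies $a<Hx^2/(4\alpha^2)$, and (b) gives $|D_{e,a}|\le x/8$. In that case $\delta>x/4$ forces $\delta\le2|L_e-A_e|$. If $H_e=h$, we use $\delta^2\le2(L_e-A_e)^2+2D_{e,a}^2$.

Now average over $a<H_e$. The average of $q''_{e,a}$ is at most $\bar\gamma$, because $H_e\ge h$. So entry $e$ contributes to $\mathbb ET^-$ at least
$$\omega[(1-\bar\gamma)\Gamma(x/4)-\bar\gamma]-\frac{2\omega}{H_e}\sum_{a<H_e}q'_{e,a}-144(L_e-A_e)^2-\frac{72}h\sum_{a<h}D_{e,a}^2.\tag{8}$$

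*Transient corruptions.* Choose $M=M_\zeta\ge1$ so that a standard Gaussian lies in $[-M/4,M/4]$ with probability at least $1-\zeta/2$.

If $x\ge M\sigma$, the bracket in (8) is at least $1-2\bar\gamma-\zeta/2\ge\zeta/2$. The first term of (8) is then at least $\zeta x^2/2$.

If $x<M\sigma$, concavity gives $\Gamma(x/4)\ge x/(2M\sigma)$. The first term is then at least
$$\frac{x^2}{4M}-(M+1)x\sigma\bar\gamma\ge\frac{x^2}{8M}-2M(M+1)^2\sigma^2\bar\gamma^2 .$$

*Persistent corruptions.* Since $x\le2\alpha\sqrt{H_e/H}$, every $a<H_e$ satisfies
$$\frac\omega{H_e}\le\frac{2\alpha(2\alpha+\sigma)}{\sqrt{H(a+1)}}.$$
Also $\sum_eq'_{e,a}\le s$ and $\sum_{a<H}(a+1)^{-1/2}\le2\sqrt H$. The second term of (8), summed over $e$, therefore subtracts at most $16\alpha(\alpha+\sigma)s$. Summing (8) over the entries proves the lemma. ∎

## Appendix D: Proof of Lemma 2

Put $\Lambda=16G/p=16\varepsilon^2/(rn)$. The choice of $H_e$ gives $(x_e+\sigma)^2/(p_0H_e)\le\Lambda$. Therefore
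$$u_e\le\Lambda,\qquad\sum_eH_ep_0u_e^2\le\Lambda\|A-B\|_F^2 .$$

Write $T^-=P_+-P_-$, where $P_\pm=\sum u_e\chi_{e,a}S_{e,a}^\pm$ and $S^\pm$ are the positive and negative parts of $S$.

The $\chi_{e,a}$ are increasing functions of multinomial counts, so they are negatively associated [14]. In particular, $\mathbb E\prod f_{e,a}(\chi_{e,a})\le\prod\mathbb Ef_{e,a}(\chi_{e,a})$ for nonnegative functions that are all nondecreasing or all nonincreasing.

Apply this conditionally on $S$, average over the independent $S_{e,a}$, and use $e^y\le1+y+y^2$ for $|y|\le1$. For $0\le\theta\le1/(2\Lambda)$, we obtain
$$\log\mathbb Ee^{\mp2\theta P_\pm}\le\mp2\theta\,\mathbb EP_\pm+4\theta^2\sum p_0u_e^2\,\mathbb E(S_{e,a}^\pm)^2 .$$
The Cauchy–Schwarz inequality then gives
$$\log\mathbb Ee^{-\theta T^-}\le-\theta\,\mathbb ET^-+2\theta^2\Lambda\|A-B\|_F^2 .$$
Markov's inequality with $\theta=\beta/(4\Lambda)$ completes the proof. ∎

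## Appendix E: Proof of Theorem 2(i)

*The path satisfies (b).* There is nothing to check if $d=1$, so let $d\ge2$. Let $\kappa^2$ be the largest variance of a one-step increment of an entry.

Suppose first that $\kappa^2(d-1)\log n_2>16\alpha^2$. Some row of $L^d-L^1$ consists of $n_2$ independent Gaussians of variance $\kappa^2(d-1)$. On $\mathcal E$, all of them have magnitude at most $2\alpha$. A standard Gaussian $g$ satisfies $\mathbb P(|g|>y)\ge\frac12e^{-y^2}$, so
$$\mathbb P(\mathcal E)\le\exp(-n_2^{3/4}/2)\le Cn^{-4}.$$
This proves the claim in that case. Otherwise, $n\le n_2^2$ gives
$$\kappa^2d\log n\le64\alpha^2.\tag{9}$$

For each $j\ge0$ and each entry, the Gaussian maximal inequality gives
$$\mathbb P\Big(\max_{a\le2^j}D_{e,a}^2>12\cdot2^j\kappa^2\log n\Big)\le2n^{-6}.$$
Doob's inequality for the submartingale $\exp(\|D_a\|_F^2/(2^{j+2}\sigma_2^2))$ gives
$$\mathbb P\Big(\max_{a\le2^j}\|D_a\|_F^2>2^{j+2}N\nu^2\Big)\le e^{-rn_2}2^{rn_2/2}\le e^{-rn_2/2}.$$

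Take a union bound over the entries and over $j\le\lceil\log_2d\rceil$. Except with probability $Cn^{-4}\log(2d)$, every $a<d$ satisfies
$$\|D_a\|_F^2\le8N\nu^2a,\qquad\|D_a\|_\infty^2\le24a\kappa^2\log n\le1536\,\alpha^2a/d .$$
If $H>h$, then $H\le2^{-15}d$. Hence (b) holds with $\sqrt8\,\nu$ in place of $\nu$.

*Evaluation of the bound.* Condition on such a path in $\mathcal E$. Since $h\ge4w/(1-2\gamma)$, assumption (c) holds with $\zeta=(1-2\gamma)/2$. The choice (4) gives $1/H\le C/d$ and
$$\begin{aligned}
\sigma^2\rho/h&\le\sigma^2\rho/d+\min\{\sigma^2\rho,\sigma\nu\sqrt\rho\},\\
\sigma^2w^2/h^2&\le\sigma^2w^2/d^2+(\sigma\nu^2w)^{2/3},\\
\nu^2(h-1)&\le\frac{4\nu^2w}{1-2\gamma}+\min\{\sigma^2\rho,\sigma\nu\sqrt\rho\}+(\sigma\nu^2w)^{2/3}.
\end{aligned}$$
For the last line, note that $\sigma\sqrt\rho/\nu$ affects $h$ only when it exceeds one. Theorem 1 now gives (3). The error is also at most $4\alpha^2$ on $\mathcal E$. ∎

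*Bounded corruptions.* If $\sigma\le\alpha$, then $\alpha(\alpha+\sigma)\le2\alpha^2$. If $\sigma>\alpha$, take $H=h$, so that $G\le2\sigma^2/h$. With $H=h$, the proof of Lemma 1 makes no assumption on $D_a$. We may therefore replace $D_a$ by $D_a+C^{d-a}$ and treat all observations as uncorrupted. This adds $O(\alpha^2s/N)$ to the error and proves the upper bound (5).

*The two cases after Theorem 3.* Let $\nu_0\le\min(\nu,\kappa)$ be the value of $\nu$ for the actual variance of the walk. The argument above gives (b) with $\sqrt8\,\nu_0$. By (9), raising $h$ adds at most $\nu_0^2n\log n/m_0\le64\alpha^2\rho/d$ to $\nu_0^2(h-1)$.

If $\sigma\ge\alpha$ and $H=h$, the bounds of Theorems 1 and 3 have the same order. If $\gamma=w=0$, they differ by $O(\nu_0^2)$. This is $O(\alpha^2\rho/d)$ when $m_0\le rn\log n$, and it is at most of the order of the second term of (3) when $\nu^2\le\sigma^2\rho$. For $d=1$, the drift terms are zero.

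## Appendix F: Proof of Theorem 2(ii)

Put $\rho_2=rn_2/m_0=(n_2/n)\rho$. It suffices to prove the lower bound for each nonzero term of (3) separately, capped at $\alpha^2$ and with $\rho_2$ in place of $\rho$. We use Assouad's method [15] and two standard facts.

First, the total variation distance between $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(-\mu,\sigma^2I)$ is at most $\|\mu\|_2/\sigma$.

Second, let the laws $P_\pm$ have total variation distance $\delta>0$. Overwrite a draw from $P_\pm$, with probability $\delta/(1+\delta)$, by a draw from $(P_\mp-P_\pm)^+/\delta$. Both resulting laws equal $\max(P_+,P_-)/(1+\delta)$ [16]. Thus the sign of a scalar shift $\pm\mu$ can be *masked* with corruption probability at most
$$\min\{1/2,\ |\mu|/\sigma\}.\tag{10}$$

*Construction.* Take $r$ disjoint groups of $k\le n_1/r$ rows, and let the columns of $U$ be their normalized indicators. A *cell* is one group within one column. Each $L^t$ is constant on each of the $rn_2$ cells and zero elsewhere. Give the cells independent uniform signs $\eta_c$, and use one of two instances.

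- In a *static* instance, cell $c$ always has the value $\eta_cb$, where $b\le\alpha$.
- In a *dynamic* instance, the cells follow independent Gaussian walks from zero with step deviation $\vartheta\le\nu$. This is admissible because $k\vartheta^2\le\sigma_2^2$. For a lag $1\le\ell<d$, write the displacement after time $d-\ell$ as $\eta_c$ times a walk independent of $\eta_c$. Put $b=\vartheta\sqrt\ell/2$.

Reveal the sampling locations and everything about the path except the signs. The value of cell $c$ at time $t$ is then a known number plus $\eta_c\mu_c^t$, with $\mu_c^t$ known, and the cells are conditionally independent. We have $|\mu_c^d|\ge b$ always in a static instance, and with probability at least $0.6$ in a dynamic one.

Call a cell *hidden* if $|\mu_c^d|\ge b$ and the two laws of its data are within total variation $1/2$. An estimator determines a guess of $\eta_c$ by selecting the nearer of the two candidate blocks. On a hidden cell, this guess is wrong with probability at least $1/4$. A wrong guess costs at least $kb^2$ in squared error.

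Suppose that each cell is hidden with probability at least $1/4$. The fraction of cells that are hidden and wrongly guessed has mean at least $1/16$. So with probability at least $1/32$,
$$\frac{\|\check L-L\|_F^2}N\ge\frac{b^2rk}{32n_1}.\tag{11}$$
The event $\mathcal E$ always holds in a static instance. In a dynamic instance,
$$\mathbb P(\mathcal E^c)\le2Ne^{-\alpha^2/(2\nu^2d)}\le2Nn^{-6}<1/64 .$$
In a static instance we finally fix a realization of the signs that attains the average probability.

It remains to choose the parameters. Except in case 1, take $k=\lfloor n_1/r\rfloor$. Then (11) is at least $b^2/64$, and a cell receives at most $1/\rho_2$ draws per frame on average.

**1. The term $\alpha^2\rho_2/d$.** If $m_0d\le N$, use a static instance with $b=\alpha$ and $k=\min\{\lfloor n_1/r\rfloor,\lfloor N/(m_0d)\rfloor\}$. Since $k/N\le1/2$, a cell is never drawn with probability $(1-k/N)^{m_0d}\ge1/4$. Moreover, $rk/n_1\ge\frac12\min(1,\rho_2/d)$. If $m_0d>N$, the hypothesis makes this term no larger than the term in case 2 or case 6.

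**2. The term $\sigma^2\rho_2/d$.** Use a static instance with $b^2=\min\{\alpha^2,\sigma^2\rho_2/(16d)\}$. The observed shifts in a cell have expected squared norm at most $\sigma^2/16$. By Markov's inequality, the two laws are within total variation $1/2$ with probability at least $3/4$.

**3. The term $\min\{\sigma^2\rho_2,\sigma\nu\sqrt{\rho_2}\}$.** In a dynamic instance, the expected squared norm is at most $\vartheta^2\ell^2/\rho_2$. The argument of case 2 applies if $\vartheta\ell\le\sigma\sqrt{\rho_2}/4$. Put $\ell_*=\sigma\sqrt{\rho_2}/(4\nu)$. If $d=1$ or $\ell_*\ge d$, case 2 covers the term. Otherwise take $(\vartheta,\ell)=(\nu\ell_*,1)$ when $\ell_*<1$, and $(\nu,\lfloor\ell_*\rfloor)$ when $\ell_*\ge1$.

**4. The term $\sigma^2(\gamma+w/d)^2$.** Use a static instance with $b=\min\{\alpha,\sigma(\gamma+w/d)\}$, and mask every cell in every frame. By (10), the corruptions have type $(0,\gamma,w)$.

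**5. The terms $\nu^2w$ and $(\sigma\nu^2w)^{2/3}$.** Use a dynamic instance with $\vartheta=\nu$. Mask a cell in its last $\ell$ frames whenever the bounds (10) sum to at most $w$ over those frames.

For $\ell=w$, every cell is masked, which gives $\nu^2w$. A related attack on a scalar walk appears in [9].

Next put $\ell_*=(\sigma w/(4\nu))^{2/3}$. For $\ell\le\ell_*$, the sum has mean at most $\nu\ell^{3/2}/\sigma\le w/4$, so a cell is masked with probability at least $3/4$. If $1\le\ell_*<d$, taking $\ell=\lfloor\ell_*\rfloor$ gives order $\nu^2\ell_*\asymp(\sigma\nu^2w)^{2/3}$. If $\ell_*<1$, then $\nu^2\ell_*\le\nu^2w$. If $\ell_*\ge d$, then $\nu^2\ell_*\le\sigma^2w^2/d^2$, which case 4 covers.

**6. The term $\alpha(\alpha+\sigma)s/N$.** Choose a rectangle $Q$ whose area is between $1/4$ and $1$ times $\min\{N,s\max(1,\sigma/\alpha)\}$. Let $L^t=\pm\alpha\mathbf 1_Q$ with one common sign, and mask $Q$ in every frame. By (10), the corruptions have type $(s,0,0)$. The two data laws coincide, so for one sign the error is at least $\alpha^2|Q|/N$ with probability at least $1/2$. For the bounded corruptions of [1], take $|Q|\asymp\min(N,s)$ with $|Q|\le s$, and $C^t=-L^t$. ∎

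At $\gamma=1/2$, (10) allows the constant matrices $\pm\alpha$ to be masked everywhere, so recovery is impossible.

## Appendix G: Proof of Theorem 3

A Poisson$(m_0/2)$ variable exceeds $m_0$ with probability at most $e^{-m_0/6}$. At a cost of $de^{-m_0/6}$ in probability, we may therefore take the $\chi_{e,a}$ to be independent Bernoulli$(p_1)$ variables. Since $p_1\ge p/3$, $N\le n^2/4$ and $m_0h\ge n\log n$,
$$\frac{\tau_k^2}{p_1h_k}=v,\qquad\Big(\frac\tau{p_1h}\Big)^2\le\frac{nv}{\log n}.\tag{12}$$
If $K\ge1$, assumption (b) gives
$$|D_{e,a}|\le\tau_k/16\qquad(0\le k\le K,\ a<h_k).\tag{13}$$

Put $\xi_{e,a}=D_{e,a}+Z_{e,a}$. Let $F^\circ$ be $F$ with every observation replaced by its uncorrupted value $L_e+\xi_{e,a}$. Define
$$W=\nabla F^\circ(L),\qquad\mathcal B(\Delta)=F^\circ(L+\Delta)-F^\circ(L)-\langle W,\Delta\rangle\ge0 .$$

**Lemma 3** *With probability at least $1-1/n-2/n^2$, every $\Delta$ with $\|\Delta\|_\infty\le2\alpha$ satisfies*
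$$F(L+\Delta)-F(L)\ge\mathcal B(\Delta)-\tfrac\lambda2\|\Delta\|_*-M_1\|\Delta\|_F-M_2,$$
*where $M_1=2\nu\sqrt{N\min(h,H-1)}+4\tau_K\bar\gamma\sqrt N$ and $M_2=16\alpha\tau_Ks+2nv$.*

*Proof* Put $b_a=\sum_{k:h_k>a}\tau_k/(p_1h_k)$. Then $\sum_ab_a\le2\tau_K/p_1$. If $k$ is the least index with $h_k>a$, then $b_a\le2^{1-k}\tau/(p_1h)$.

We first bound $W$. Let $k\ge1$ and $a<h_k$. By (13), both $\psi_k(\xi_{e,a})$ and $\psi_k(Z_{e,a})$ vanish unless $|Z_{e,a}|\ge\tau_k/4$. By Chebyshev's inequality, this has probability at most $4^{-k}$. Each $\psi_k$ is odd and 1-Lipschitz, so for all $k\ge0$,
$$|\mathbb E\psi_k(\xi_{e,a})|\le4^{-k}|D_{e,a}|,\qquad\mathbb E\psi_k(\xi_{e,a})^2\le4^{-k}\tau_k^2 .$$
The first bound gives
$$\|\mathbb EW\|_F\le\sum_k4^{-k}\nu\sqrt{N(h_k-1)}\le2\nu\sqrt{N\min(h,H-1)} .$$

Each entry of $W-\mathbb EW$ is a sum over $a$ of independent terms bounded by $2b_a$. By Minkowski's inequality and (12), its variance is at most $(\sum_k2^{-k}\sqrt v)^2\le4v$. Lemma 7 gives $\|W-\mathbb EW\|_2\le\lambda/4$, except with probability $n^{-2}$.

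A sampled corruption at $(e,a)$ changes $F(L+\Delta)-F(L)$ by at most $2b_a|\Delta_e|$. By independent randomization, write its indicator as $I'_{e,a}+I''_{e,a}$, where the two indicators have means at most $p_1q'_{e,a}$ and $p_1q''_{e,a}$.

The sum $\sum I'_{e,a}b_a$ has mean at most $2\tau_Ks$ and terms at most $2\tau/(p_1h)$. By Chernoff's bound, it is at most $4\tau_Ks+2\tau\log n/(p_1h)$, except with probability $1/n$. Also
$$\alpha\le\frac\tau4\sqrt{H/h}\le\frac{\tau n}{4\log n}.$$
Hence $2\sum I'_{e,a}b_a|\Delta_e|\le M_2$.

The sum $\sum I''_{e,a}b_a|\Delta_e|$ has mean at most $2\tau_K\bar\gamma\sqrt N\|\Delta\|_F$. For each entry,
$$\sum_ap_1q''_{e,a}b_a^2\le4\bar\gamma(K+1)v .$$
Lemmas 6 and 7, with Markov's inequality, bound the deviation of this sum from its mean by $\frac\lambda8\|\Delta\|_*$ for all $\Delta$, except with probability $n^{-2}$. Adding the bounds proves the lemma. □

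The next lemma is the key step. A single contraction over all layers would lose a factor $K+1$. We avoid this by using a net to select one layer for each entry before contracting.

**Lemma 4** *Fix $R\ge\lambda$ and let*
$$\mathcal K=\{\Delta:\|\Delta\|_\infty\le2\alpha,\ \|\Delta\|_F=R,\ \|\Delta\|_*\le R^2/\lambda\}.$$
*With probability at least $1-e^{-n}$, we have $\mathcal B(\Delta)\ge R^2/192$ for all $\Delta\in\mathcal K$.*

*Proof* Each $\Delta\in\mathcal K$ is within $\|\Delta\|_*/\sqrt{r'}\le R/16$ of its best approximation of rank $r'=\lceil256R^2/\lambda^2\rceil$. By Lemma 5, $\mathcal K$ therefore contains an $R/4$-net of size at most $\exp(CnR^2/\lambda^2)$.

Fix a net point $\Delta^0$ and put $x_e=|\Delta^0_e|$. Let $k_e$ be the largest $k\in\{1,\dots,K\}$ with $3\tau_k\le x_e$, or zero if there is none. By (6), $x_e<6\tau_{k_e}$.

Write $k=k_e$, and suppose that $a<h_k$ and $|Z_{e,a}|\le\sigma$. Then $|\xi_{e,a}|\le\tau_k/2$. This follows from (13) if $K\ge1$, and from $|D_{e,a}|\le2\alpha$ if $K=0$. For $|y|\ge x_e/2$, we obtain
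$$|\psi_k(y-\xi_{e,a})-\psi_k(-\xi_{e,a})|\ge x_e/12 .$$
Indeed, the left side equals $\tau_k/2$ if $k\ge1$, and it is at least $\min(|y|,\tau/2)$ if $k=0$.

Integrate this inequality and drop all other terms of $\mathcal B$, which are nonnegative. This gives $\mathcal B(\Delta)\ge f(\Delta)/12$, where
$$f(\Delta)=\sum_e\sum_{a<h_{k_e}}\frac{x_e\chi_{e,a}\mathbf 1\{|Z_{e,a}|\le\sigma\}}{p_1h_{k_e}}\,g_e(\Delta_e),\qquad g_e(y)=\min\{(|y|-x_e/2)_+,\ x_e/2\}.$$

Each $g_e$ is 1-Lipschitz, and $g_e(\Delta_e^0)=x_e/2$. So for $\|\Delta-\Delta^0\|_F\le R/4$,
$$\mathbb Ef(\Delta)\ge\frac12\sum_ex_e\Big(\frac{x_e}2-|\Delta_e-\Delta_e^0|\Big)\ge\frac{R^2}8 .$$

Let $S=\sup_{\mathcal K}|f-\mathbb Ef|$. By (12), the random coefficients of the $g_e$, multiplied by independent signs, satisfy Lemma 7 with $36v$ in place of $v$. Lemma 6 gives
$$\mathbb ES\le C\sqrt{nv}\,R^2/\lambda\le R^2/64$$
for large $C_0$.

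The terms of $f$ are at most $18v$, and their variances sum to at most $9vR^2$. The tail bound in Lemma 6 gives $\mathbb P(S>R^2/16)\le e^{-cR^2/v}$.

Since $R^2\ge\lambda^2\ge C_0^2nv$, a union bound over the net fails with probability at most $e^{-n}$ for large $C_0$. Outside this event, each $\Delta\in\mathcal K$ satisfies $f(\Delta)\ge R^2/16$ for its nearest net point. □

To prove the theorem, take $R=C_1(\sqrt r\lambda+M_1+\sqrt{M_2})$ with $C_1$ large, and assume the events of both lemmas. Suppose that $\|\tilde L-L\|_F>R$. Choose $L+\Delta$ on the segment from $L$ to $\tilde L$ with $\|\Delta\|_F=R$. By convexity, its objective value exceeds that of $L$ by at most $\lambda^2$.

Decomposing $\Delta$ along the singular spaces of $L$ gives the standard inequality
$$\|L\|_*-\|L+\Delta\|_*\le2\sqrt{2r}\|\Delta\|_F-\|\Delta\|_* .$$
With Lemma 3, this yields
$$\mathcal B(\Delta)+\tfrac\lambda2\|\Delta\|_*\le(2\sqrt{2r}\lambda+M_1)R+M_2+\lambda^2<R^2/192 .$$
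Thus $\Delta\in\mathcal K$ and $\mathcal B(\Delta)<R^2/192$, which contradicts Lemma 4. Hence $\|\tilde L-L\|_F\le R$, and (6) gives the stated bound. ∎

## Appendix H: Auxiliary lemmas

**Lemma 5** ([17], Lemma 3.1, with a grid on the radius) *For $0<\delta\le1$, the matrices of rank at most $k$ and Frobenius norm at most one can be covered by $(C/\delta)^{2kn}$ Frobenius balls of radius $\delta$.*

**Lemma 6** (Symmetrization and contraction [18]; Talagrand's inequality [19]) *Let the $X_{e,a}$ be finitely many independent bounded variables. Let the $g_e$ be 1-Lipschitz with $g_e(0)=0$, and let $\mathcal K\subset\{\|\Delta\|_*\le M\}$. Put*
$$S=\sup_{\Delta\in\mathcal K}\Big|\sum_{e,a}(X_{e,a}-\mathbb EX_{e,a})g_e(\Delta_e)\Big|,\qquad\Xi_e=\sum_a\eta_{e,a}X_{e,a},$$
*where the $\eta_{e,a}$ are independent uniform signs. Then, for $j\ge1$,*
$$(\mathbb ES^j)^{1/j}\le4M(\mathbb E\|\Xi\|_2^j)^{1/j}.$$
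*If, for every $\Delta\in\mathcal K$, the terms $X_{e,a}g_e(\Delta_e)$ are bounded by $b$ and have total variance at most $\Sigma^2$, then for $u>0$,*
$$\mathbb P\big(S>2\mathbb ES+C(\Sigma\sqrt u+bu)\big)\le e^{-u}.$$

**Lemma 7** *Let the $X_{e,a}$ be independent and centered, with $\sum_a\mathbb EX_{e,a}^2\le v$ and $X_{e,a}^2\le nv/\log n$. Let $X$ have entries $\sum_aX_{e,a}$. Then $(\mathbb E\|X\|_2^j)^{1/j}\le C\sqrt{nv}$ for $j=2\log n$. In particular, $\|X\|_2\le C\sqrt{nv}$ except with probability $n^{-2}$.*

*Proof* By symmetrization and Gaussian comparison [18], we may multiply the $X_{e,a}$ by independent standard Gaussians at the cost of a constant. Conditionally on the $X_{e,a}$, the matrix then has independent Gaussian entries with variances $v_e=\sum_aX_{e,a}^2$.

Theorem 3.1 of [20] bounds its conditional expected norm by $C(\sqrt{v_*}+\sqrt{\max_ev_e\log n})$, where $v_*$ is the largest row or column sum of the $v_e$. By Gaussian concentration, the same bound holds for its conditional $L^j$ norm.

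Put $b^2=nv/\log n$. Any sum $Q$ of distinct terms $X_{e,a}^2$ satisfies
$$\mathbb Ee^{\theta Q/b^2}\le\exp\big((e^\theta-1)\mathbb EQ/b^2\big).$$
Use $\theta=1$ for the row and column sums, and $\theta=\frac12\log n$ for the single entries. There are at most $n^2$ such expectations, and each is at most $n^2$.

Hence $Y=b^{-2}\max\{v_*,\frac12\max_ev_e\log n\}$ satisfies $\mathbb Ee^Y\le n^4$, and its $L^{j/2}$ norm is at most $C\log n$. The moment bound follows, and Markov's inequality gives the tail bound. □
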